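# SHARP ORDER THRESHOLDS FOR NABLA FRACTIONAL DISTRIBUTED OPTIMIZATION WITH ACTIVE DISTURBANCE REJECTION OVER DIRECTED AND SWITCHING GRAPHS

Claude

*Autonomous unpublished manuscript*

This paper determines the orders $\alpha\in(0,1)$ for which the nabla fractional optimization algorithm of Zeng, Wei, Zhou and Yue works on directed and switching networks with no condition on its gains. The local costs are convex with Lipschitz gradients, and only their sum is assumed strongly convex. Under constant disturbances, the algorithm converges for all gains, all such costs and all fixed strongly connected weight-balanced digraphs on $N$ agents if and only if $\alpha\le 1/2+1/N$. For uniformly jointly strongly connected weight-balanced switching digraphs, the exact condition is $\alpha\le1/2$. In these ranges, and for every $\alpha$ on a fixed connected undirected graph, the transient is $O(k^{-\alpha})$, which is optimal and improves the earlier $O(k^{-\alpha/2})$. In the same cases, the ultimate error is bounded above and below in terms of an explicit fractional difference of the disturbance, and a bounded disturbance is rejected exactly if and only if its increments tend to zero. Giving the integral term the order $\beta=\min\{\alpha,1-\alpha\}$ covers every $\alpha$ on all these networks, with transient $O(k^{-\beta})$.

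*Keywords:* distributed optimization, nabla fractional difference, active disturbance rejection control, switching digraph, Zames–Falb multiplier

*Classification:* 68W15, 26A33, 93D25, 93A16, 90C25

## 1. INTRODUCTION

Proportional-integral (PI) feedback is a standard way to make a network of agents minimize a sum of private costs [18]. Directed links are a source of difficulty. [4] showed that dynamics which converge on undirected graphs can fail on weight-balanced digraphs. [10] proved exponential convergence on such digraphs when the gains satisfy an inequality involving the Laplacian spectrum and the cost constants. [12] treated jointly connected balanced digraphs, either by bounding the coupling gain or by adding derivative feedback. These works concern continuous-time agents of integer order.

Active disturbance rejection control (ADRC) estimates an unknown input with an extended state observer and cancels the estimate [6]. It was combined with distributed optimization in [3].

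Nabla fractional optimization algorithms were developed for undirected, directed and unbalanced graphs in [7, 8], and [14] used adaptive weights to avoid tuning based on the Laplacian. The closest work to ours is that of Zeng, Wei, Zhou and Yue [21], who joined a fractional order extended state observer (Frac-ESO) to a fractional PI protocol. They assume a fixed connected undirected graph, smooth strongly convex local costs and a bounded disturbance. Their Theorem 3.4 states that
$$\|x_i(k)-x^*\|\le M_1+r_3\,\mathcal F_{\alpha,1}^{1/2}(-\lambda,k,0)\tag{1}$$
for some $M_1,r_3,\lambda>0$, where the last term is of order $k^{-\alpha/2}$. Their Theorem 3.5 gives exact convergence for constant disturbances. They leave balanced digraphs for future work.

This paper strengthens both theorems for the same algorithm. The costs are convex and smooth with a strongly convex sum, the gains are arbitrary, and the integral states initially sum to zero, as in [21].

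1. Stability holds on every fixed strongly connected balanced digraph when $\alpha\le1/2+1/N$. It holds under arbitrary uniformly jointly strongly connected balanced switching when $\alpha\le1/2$. Both thresholds are exact. Fixed connected undirected graphs need no restriction on $\alpha$.
2. In all these cases the square root in (1) is removed, and the resulting exponent cannot be improved.
3. In the same cases, $M_1$ is replaced by matching upper and lower bounds, up to constants, for each individual disturbance. This identifies all disturbances that are rejected exactly, including unbounded ones.

The proofs allow the integral term to have its own order $\beta\le\alpha$. The thresholds then read $\alpha+\beta\le1+2/N$ and $\alpha+\beta\le1$, and the rate is $k^{-\beta}$.

Several ingredients come from earlier work. The number $1+2/N$ appears in linear fractional consensus [2], and phase bounds for Laplacians are studied in [1, 17]. The multiplier inequality is due to Zames and Falb [20] and, in discrete time, to Willems and Brockett [19]; see [11] for its use in optimization. The exponent $\alpha$ is familiar for dissipative fractional equations [16]. Finite $\ell^2$ gain is known to give exponential decay for suitable systems with short memory [13, 15]. Lemma 2.2 below is a counterpart for algebraic memory, in the spirit of Jaffard's theorem for matrices [9]. To our knowledge, the two thresholds and the two-sided error estimate are new.

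Section 2 collects the tools and states the problem. Section 3 analyzes the algorithm. Section 4 constructs the examples that establish sharpness, and Section 5 concludes.

## 2. PRELIMINARY

This section fixes the notation and proves four auxiliary lemmas.

### 2.1. Nabla fractional calculus

The initial instant is $0$. A scalar or matrix kernel $b=(b_j)_{j\ge0}$ acts on a sequence $y(1),y(2),\dots$ by
$$(by)(k)=\sum_{j=0}^{k-1}b_j\,y(k-j).$$
Its symbol is $b(z)=\sum_jb_jz^j$, and products of kernels are convolutions. Write
$$\|b\|_1=\sum_j\|b_j\|,\qquad \|y\|_T^2=\sum_{k=1}^T\|y(k)\|^2,\qquad \langle y,y'\rangle=\sum_{k\ge1}y(k)^\top y'(k).$$
Complex powers are principal.

For $\gamma\in\mathbb R$, let $D^\gamma$ have symbol $(1-z)^\gamma$. For $\gamma\in(0,1)$, $D^{-\gamma}$ is the Grünwald–Letnikov fractional sum, and the Caputo fractional difference [5] is
$${}_0^{\rm C}\nabla_k^\gamma y=D^\gamma y-\delta_\gamma\,y(0),\qquad \delta_\gamma(k):=(D^\gamma1)(k)=\frac{\Gamma(k-\gamma)}{\Gamma(1-\gamma)\Gamma(k)}\sim\frac{k^{-\gamma}}{\Gamma(1-\gamma)}.\tag{2}$$
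Let $\mathcal A_\gamma$ be the set of kernels with $\|b_j\|=O((1+j)^{-1-\gamma})$.

**Lemma 2.1.** Let $\gamma\in(0,1)$.

(i) $\mathcal A_\gamma$ is closed under products. If $b\in\mathcal A_\gamma$, then $\limsup\|(by)(k)\|\le\|b\|_1\limsup\|y(k)\|$ for bounded $y$, and $y(k)=O(k^{-\gamma})$ implies $(by)(k)=O(k^{-\gamma})$.

(ii) If $b\in\mathcal A_\gamma$ and $\|b\|_1<1$, then $\sum_{\nu\ge0}b^\nu\in\mathcal A_\gamma$.

(iii) $D^\gamma=I-p$, where $p\in\mathcal A_\gamma$ is nonnegative, $p_0=0$ and $\|p\|_1=1$. For $c>0$, the kernel
$$(D^\gamma+c)^{-1}=\sum_{\nu\ge0}(1+c)^{-\nu-1}p^\nu\tag{3}$$
is nonnegative, lies in $\mathcal A_\gamma$ and has sum $1/c$.

*Proof.* For (i), split each convolution sum at its midpoint. For (ii), suppose $\|b_j\|\le C(1+j)^{-1-\gamma}$. Among $\nu$ indices with sum $j$, one is at least $j/\nu$. Hence
$$\|(b^\nu)_j\|\le C\nu^{2+\gamma}\|b\|_1^{\nu-1}(1+j)^{-1-\gamma},$$
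which is summable in $\nu$. Part (iii) follows from the binomial series and (ii). □

The Mittag-Leffler function $\mathcal F_{\alpha,1}(-\lambda,k,0)$, $\lambda>0$, solves ${}_0^{\rm C}\nabla_k^\alpha y=-\lambda y$ with $y(0)=1$. It therefore equals $(D^\alpha+\lambda)^{-1}\delta_\alpha$. By Lemma 2.1, it lies between two positive multiples of $k^{-\alpha}$.

The next lemma turns an energy estimate into a pointwise estimate.

**Lemma 2.2.** Let $\mathcal T(Y)(k)=\sum_{j=1}^k\tau_{k,j}(Y(j))$, where the possibly nonlinear maps $\tau_{k,j}$ satisfy $\|\tau_{k,j}(\xi)\|\le b_{k-j}\|\xi\|$ with a nonnegative $b\in\mathcal A_\gamma$. Suppose that $\|Y\|_T\le\kappa\|\mathcal T(Y)\|_T$ for all $Y$ and $T$. Then there is a nonnegative $c\in\mathcal A_\gamma$, depending only on $b$ and $\kappa$, such that
$$\|Y(k)\|\le\sum_{j=1}^kc_{k-j}\|\mathcal T(Y)(j)\|\quad\text{for all }Y\text{ and }k\ge1.\tag{4}$$

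*Proof.* Split $b=b'+b''$, where $b'$ keeps the entries with $j\le K$. Choose $K\ge1$, and then $r\in(0,1)$, so that
$$2\kappa\|b''\|_1\le\tfrac12,\qquad 2\kappa^2\|b\|_1^2(r^{-K}-1)\le\tfrac12.$$
Put $y(k)=\|Y(k)\|$, $w(k)=\|\mathcal T(Y)(k)\|$ and $g=w+b''y$, all extended by zero to $k\le0$.

Fix an integer $t\le k$, and let $Y_t$ be $Y$ with its values before $t$ replaced by zero. Then $\mathcal T(Y_t)$ vanishes before $t$. For $i\ge t$,
$$\|\mathcal T(Y_t)(i)\|\le g(i)+\sum_{j=t-K}^{t-1}b'_{i-j}\,y(j).$$
The hypothesis applied to $Y_t$ and Young's convolution inequality give
$$\sum_{i=t}^ky(i)^2\le2\kappa^2\sum_{i=t}^kg(i)^2+2\kappa^2\|b\|_1^2\sum_{i=t-K}^{t-1}y(i)^2.$$

Multiply by $(1-r)r^{k-t}$ and sum over all integers $t\le k$. With the notation $[y](k)=\big(\sum_{i\le k}r^{k-i}y(i)^2\big)^{1/2}$, the result is
$$[y]^2\le2\kappa^2[g]^2+2\kappa^2\|b\|_1^2(r^{-K}-1)[y]^2.$$
Thus $[y]\le2\kappa[g]$, and Minkowski's inequality yields $[y]\le2\kappa[w]+2\kappa b''[y]$. Since $b''_0=0$, finitely many iterations at each $k$ give
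$$[y]\le2\kappa\sum_{\nu\ge0}(2\kappa b'')^\nu[w].$$
Finally, $y\le[y]$ and $[w](k)\le\sum_{i\le k}r^{(k-i)/2}w(i)$. Lemma 2.1 now gives (4). □

### 2.2. Convexity and smoothness

A differentiable function is called $l$-smooth if its gradient is $l$-Lipschitz. It is $m$-strongly convex if $(\nabla f(x)-\nabla f(y))^\top(x-y)\ge m\|x-y\|^2$ for all $x,y$. We use the following form of the Zames–Falb inequality [19, 20].

**Lemma 2.3.** Let $\Phi$ be convex and differentiable, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Let $g$ be a nonnegative scalar kernel with sum $1$. Then $\langle Y,(I-g)\nabla\Phi(Y)\rangle\ge0$ for every finitely supported $Y$.

*Proof.* Extend $Y$ by zero to $\mathbb Z$. The inner product equals
$$\sum_jg_j\sum_{k\in\mathbb Z}\big(Y(k)-Y(k+j)\big)^\top\nabla\Phi(Y(k)).$$
By convexity, each inner sum is at least $\sum_k[\Phi(Y(k))-\Phi(Y(k+j))]=0$. □

### 2.3. Graph theory

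A weighted digraph on $N\ge2$ agents has weights $A_{ij}\ge0$ with $A_{ii}=0$. Its Laplacian has entries $L_{ij}=-A_{ij}$ for $i\ne j$ and $L_{ii}=\sum_jA_{ij}$. It is *balanced* if $\mathbf 1_N^\top L=0$. In that case
$$\xi^\top L\xi=\tfrac12\sum_{i,j}A_{ij}(\xi_i-\xi_j)^2\ge0.\tag{5}$$
Let $J=\frac1N\mathbf 1_N\mathbf 1_N^\top$ and $P=I-J$. Balance gives $JL=LJ=0$ and $PL=L$. Kronecker products with $I_n$ are suppressed.

For a balanced digraph, let $\vartheta(L)\ge0$ be the least angle such that $|\arg(\xi^*L\xi)|\le\vartheta(L)$ whenever $\xi\in\mathbb C^N$ and $\xi^*L\xi\ne0$.

**Lemma 2.4.** Every balanced digraph satisfies $\vartheta(L)\le\pi/2-\pi/N$. Equality holds for the directed ring, and $\vartheta(L)=0$ for undirected graphs.

*Proof.* A nonempty balanced digraph contains a directed cycle, and subtracting the least weight along this cycle preserves balance. By repetition, $L$ is a nonnegative combination of Laplacians of directed cycles.

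The Laplacian of a cycle of length $\ell\le N$ is normal. Its nonzero eigenvalues $1-\mathrm e^{2\pi\mathrm ij/\ell}$ have arguments $\pi j/\ell-\pi/2$ for $1\le j<\ell$. Its quadratic form therefore takes values in the sector of half-angle $\pi/2-\pi/\ell$, and reaches its boundary. The sector of half-angle $\pi/2-\pi/N$ is a convex cone, which proves the first two claims. The last follows from symmetry and (5). □

### 2.4. Problem description

As in [21], the agents have order $\alpha\in(0,1)$ and dynamics
$${}_0^{\rm C}\nabla_k^\alpha x_i(k)=u_i(k)+q_i(k),\qquad i=1,\dots,N,\tag{6}$$
where $x_i\in\mathbb R^n$, $u_i$ is the control and $q_i$ is an unknown disturbance. Their task is to reach the minimizer $x^*$ of $\sum_if_i(x)$. At time $k$ they communicate over a digraph with Laplacian $L(k)$.

**Assumption 1.** Each digraph is balanced, and all nonzero weights lie in a fixed interval $[\underline a,\bar a]\subset(0,\infty)$. For some $B\ge1$, the union of any $B$ consecutive digraphs is strongly connected.

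**Assumption 2.** Each $f_i$ is convex and $l$-smooth, and $\sum_if_i$ is $m$-strongly convex with $m>0$.

Nothing is assumed about the disturbance. Assumption 1 implies $\bar L:=\sup_k\|L(k)\|\le2N\bar a$ and
$$\sum_{j=0}^{B-1}\xi^\top L(k+j)\xi\ge\mu\|P\xi\|^2,\qquad\mu=\frac{\underline a}{2N^2}.\tag{7}$$
To obtain (7), apply (5) and the Cauchy–Schwarz inequality along a path of the union graph joining a pair that maximizes $\|\xi_i-\xi_j\|$. Then use $\|P\xi\|^2\le N\max_{i,j}\|\xi_i-\xi_j\|^2$.

## 3. MAIN RESULTS

We first solve the observer equations and then analyze the closed loop. Variables without an agent index are stacked over the agents.

Throughout, $\rho,\omega>0$ are the gains and $\beta\in(0,\alpha]$ is the order of the integral term. The letter $C$ denotes positive constants depending only on $N,\alpha,\beta,\rho,m,l,B,\underline a,\bar a$. Constants written $C_\omega$ may also depend on $\omega$.

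### 3.1. The analysis of Frac-ESO

The observer of [21] is
$$\begin{cases}{}_0^{\rm C}\nabla_k^\alpha\hat x_i=\hat q_i+2\omega(x_i-\hat x_i)+u_i,\\ {}_0^{\rm C}\nabla_k^\alpha\hat q_i=\omega^2(x_i-\hat x_i).\end{cases}\tag{8}$$
Put $\tilde x=x-\hat x$, $\tilde q=q-\hat q$ and $\eta={}_0^{\rm C}\nabla_k^\alpha q$.

**Theorem 3.1.** Let $E=(D^\alpha+2\omega)(D^\alpha+\omega)^{-2}$. Then $E$ and $E^{-1}$ belong to $\mathcal A_\alpha$, and $\|E\|_1=2/\omega$. For every disturbance,
$$\|\tilde q(k)-(E\eta)(k)\|\le C_\omega\big(\|\tilde x(0)\|+\|\tilde q(0)\|\big)k^{-\alpha}.\tag{9}$$

*Proof.* With $R=(D^\alpha+\omega)^{-1}$, one has $E=R+\omega R^2$ and $E^{-1}=(D^\alpha+\omega)^2(D^\alpha+2\omega)^{-1}$. The claims about these kernels follow from Lemma 2.1. By (2), (6) and (8),
$$(D^\alpha+2\omega)\tilde x=\tilde q+\delta_\alpha\tilde x(0),\qquad D^\alpha\tilde q+\omega^2\tilde x=\eta+\delta_\alpha\tilde q(0).$$
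Eliminating $\tilde x$ gives
$$\tilde q=E\eta+E\delta_\alpha\tilde q(0)-\omega^2R^2\delta_\alpha\tilde x(0).$$
Lemma 2.1(i) yields (9). □

### 3.2. Algorithm and error system

The protocol is
$$\begin{cases}u_i=-\rho\sum_jL_{ij}(k)x_j-\rho v_i-\rho\nabla f_i(x_i)-\hat q_i,\\ {}_0^{\rm C}\nabla_k^\beta v_i=\rho\sum_jL_{ij}(k)x_j,\qquad\sum_iv_i(0)=0.\end{cases}\tag{10}$$
For $\beta=\alpha$, the closed loop (6), (8), (10) is exactly algorithm (22) of [21]. The condition on $v(0)$ is used there in equation (27).

Write $f(x)=\sum_if_i(x_i)$ and $\boldsymbol x^*=\mathbf 1_N\otimes x^*$. As in [21], each step is implicit. After $v(k)$ and the observer errors are eliminated, $x(k)$ solves an equation with left side
$$x+\rho\nabla f(x)+\rho(1+\rho)L(k)x.$$
This map is continuous and strongly monotone, so the trajectory exists and is unique.

Define
$$X=x-\boldsymbol x^*,\qquad V=v+\nabla f(\boldsymbol x^*),\qquad F(\xi)=\nabla f(\boldsymbol x^*+\xi)-\nabla f(\boldsymbol x^*).$$
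Then $JV(0)=0$. With $(LX)(k)=L(k)X(k)$, the closed loop reads
$$V=V(0)+\rho D^{-\beta}LX,\qquad D^\alpha X+\rho F(X)+\rho LX+\rho V=\tilde q+\delta_\alpha X(0).\tag{11}$$

Introduce the kernels
$$S=(I+\rho D^{-\beta})^{-1}=I-\rho(D^\beta+\rho)^{-1},\qquad\mathcal M=J+SP,$$
both in $\mathcal A_\beta$. Substitute the first equation of (11) into the second and apply $\mathcal M$. This gives
$$\mathcal T(X)=\mathcal M\big[\tilde q+\delta_\alpha X(0)\big]-\rho(D^\beta+\rho)^{-1}\delta_\beta V(0),\tag{12}$$
where
$$\mathcal T(Y):=\mathcal M\big[D^\alpha Y+\rho F(Y)\big]+\rho LY.\tag{13}$$
All kernels in (13) are summable, so $\mathcal T$ has the form required in Lemma 2.2, with $\gamma=\beta$.

The orders will be subject to the following condition.

**Assumption 3.** At least one of the following holds:

(a) $\alpha+\beta\le1$;

(b) $L(k)\equiv L$ and $\alpha+\beta\le2-2\vartheta(L)/\pi$.

By Lemma 2.4, (b) holds for every fixed balanced digraph if $\alpha+\beta\le1+2/N$. It always holds for a fixed undirected graph.

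The main idea is to multiply the loop by a fractional power of $S$. This shares the phase of the integrator between the agents and the network. Set
$$\theta=\min\{1,(1-\alpha)/\beta\}\in(0,1].$$
For finitely supported $Y$, let $\widehat Y(z)=\sum_kY(k)z^k$. The symbol $\oint$ denotes the mean over $|z|=1$.

**Lemma 3.2.** Under Assumptions 1–3, every finitely supported $Y$ satisfies
$$\big\langle Y,\;S^\theta\big[D^\alpha Y+\rho F(Y)+\rho S^{-1}LY\big]\big\rangle\ge Q(Y):=\oint\varphi\,\|\widehat Y\|^2,\tag{14}$$
where $\varphi(z)=\operatorname{Re}\big[S(z)^\theta(1-z)^\alpha\big]$. On the unit circle, $\varphi$ is continuous and is positive except at $z=1$, where it vanishes.

*Proof.* The kernel $g=\rho(D^\beta+\rho)^{-1}$ is nonnegative with sum $1$. Moreover, $(1-t)^\theta=1-\sum_{\nu\ge1}c_\nu t^\nu$ with $c_\nu\ge0$ and $\sum c_\nu=1$. Hence $S^\theta=I-\sum c_\nu g^\nu$ has the form required in Lemma 2.3, and $\|S^\theta\|_1\le2$. Applying that lemma to
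$$\Phi(\xi)=f(\boldsymbol x^*+\xi)-f(\boldsymbol x^*)-\nabla f(\boldsymbol x^*)^\top\xi$$
gives $\langle Y,S^\theta F(Y)\rangle\ge0$.

For $|z|\le1$ with $z\ne1$, put $s=1-z$, so that $|\arg s|<\pi/2$. Since $S(z)^{-1}=1+\rho s^{-\beta}$,
$$|\arg S(z)|\le\beta|\arg s|,\qquad|S(z)|\le1,\qquad|s|\le(2+2\rho)|S(z)|.\tag{15}$$
As $\alpha+\theta\beta\le1$, the nonzero number $S(z)^\theta s^\alpha$ has argument in $(-\pi/2,\pi/2)$. This proves the claim about $\varphi$. Parseval's identity gives $\langle Y,S^\theta D^\alpha Y\rangle=Q(Y)$.

It remains to show that $\langle Y,S^{\theta-1}LY\rangle\ge0$. For $\theta=1$ this is (5), even when the graph switches. If $\theta<1$, then $\alpha+\beta>1$ and Assumption 3(b) holds. By (15),
$$|\arg S(z)^{\theta-1}|\le(\alpha+\beta-1)\frac\pi2\le\frac\pi2-\vartheta(L).$$
Thus $\operatorname{Re}\big[S(z)^{\theta-1}\widehat Y(z)^*L\widehat Y(z)\big]\ge0$ for $|z|<1$. Parseval's identity on $|z|=r<1$ gives
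$$\sum_kr^{2k}\,Y(k)^\top(S^{\theta-1}LY)(k)\ge0.$$
The sum is finite, so we may let $r\to1$. □

The form $Q$ degenerates at zero frequency. The next lemma closes this gap using connectivity and the strong convexity of the total cost.

**Lemma 3.3.** Under Assumptions 1–3, $\|Y\|_T\le C\|\mathcal T(Y)\|_T$ for all $Y$ and $T$.

*Proof.* By causality, we may assume that $Y$ is supported in $[1,T]$. Let $W$ equal $\mathcal T(Y)$ on $[1,T]$ and zero elsewhere. Put $y=\|Y\|_T$ and $w=\|W\|_T$. The equations below are understood on $[1,T]$.

*Step 1: nonzero frequencies.* We claim that
$$Q(Y)\le Cw(y+w).\tag{16}$$
If $\theta=1$, apply $SJ+P$ to $\mathcal T(Y)=W$. This gives
$$S[D^\alpha Y+\rho F(Y)]+\rho LY=(SJ+P)W.$$
Pairing with $Y$ and using (14) proves (16).

If $\theta<1$, the graph is fixed. By (7), $L$ is invertible on the range of $P$, with inverse of norm at most $B/\mu$. Put $Z=Y-\rho^{-1}L^{-1}PW$. Then $Z$ is supported in $[1,T]$, $\|Z-Y\|_T\le Cw$, and
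$$\mathcal M[D^\alpha Y+\rho F(Y)]+\rho LZ=JW.$$
Applying $\mathcal M^{-1}=J+S^{-1}P$ and rearranging gives
$$D^\alpha Z+\rho F(Z)+\rho S^{-1}LZ=JW+D^\alpha(Z-Y)+\rho[F(Z)-F(Y)].$$
The right side has norm at most $Cw$. Apply $S^\theta$ and pair with $Z$. By (14), $Q(Z)\le Cw(y+w)$. Since $Q(Y)\le2Q(Z)+2Q(Y-Z)$ and $\varphi$ is bounded, (16) follows.

*Step 2: disagreement.* Define $U\ge0$ by $U^2=\oint|S|^2\|\widehat Y\|^2$. By (15) and Parseval's identity,
$$U\le y,\qquad\sum_{k\ge1}\|Y(k+1)-Y(k)\|^2\le CU^2.$$
The $P$ component of the equation is
$$SP[D^\alpha Y+\rho F(Y)]+\rho LY=PW.$$
Pair it with $Y$ and move $S$ to the other factor by Parseval's identity. The bracket has $\ell^2$ norm at most $(2+\rho l)y$, so
$$\langle Y,LY\rangle\le Cy(w+U).$$
By (7) and the nonnegativity of the forms (5),
$$\mu\|PY(k)\|^2\le2\sum_{j=0}^{B-1}\Big[Y(k+j)^\top L(k+j)Y(k+j)+\bar L\,\|Y(k+j)-Y(k)\|^2\Big].$$
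Summation over $k\ge1$ gives
$$\|PY\|_T^2\le C\big(\langle Y,LY\rangle+U^2\big)\le Cy(w+U).\tag{17}$$

*Step 3: the average.* The $J$ component of the equation is $D^\alpha JY+\rho JF(Y)=JW$. We have $\langle JY,D^\alpha JY\rangle\ge0$ because $\operatorname{Re}(1-z)^\alpha\ge0$ on the unit circle. Assumption 2 gives
$$\langle JY,F(JY)\rangle\ge\frac mN\|JY\|_T^2,\qquad\|F(Y)-F(JY)\|_T\le l\|PY\|_T.$$
Pairing the equation with $JY$ therefore yields
$$\|JY\|_T\le C\big(w+\|PY\|_T\big).\tag{18}$$

*Step 4: conclusion.* If $y\le w$, there is nothing to prove. Suppose $y>w$. Then (17) and (18) give $y\le C_1(w+U)$ for some constant $C_1$. Take $\varepsilon=1/(2C_1)$.

The part of the unit circle where $|S|\ge\varepsilon$ is compact and excludes $z=1$. Hence $|S|^2\le\varepsilon^2+C\varphi$ on the whole circle. By (16), $U\le\varepsilon y+C\sqrt{wy}$. Absorbing the term $\varepsilon y$ and using $w<y$, we obtain $y\le C\sqrt{wy}$. Thus $y\le Cw$. □

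### 3.3. Convergence analysis

The effect of the disturbance is measured by
$$\zeta=J\eta+D^\beta P\eta,\qquad\eta={}_0^{\rm C}\nabla_k^\alpha q.\tag{19}$$
Thus the average disturbance is differenced to order $\alpha$, and the deviations from it to order $\alpha+\beta$. Put
$$r_0=\|X(0)\|+\|V(0)\|+\|\tilde x(0)\|+\|\tilde q(0)\|.$$

**Theorem 3.4.** Let $0<\beta\le\alpha<1$ and $\rho,\omega>0$, and let Assumptions 1–3 hold. There is a nonnegative kernel $\sigma$ with
$$\sigma_j\le C_\omega(1+j)^{-1-\beta},\qquad\|\sigma\|_1\le C/\omega,$$
such that, for every disturbance, every trajectory of (6), (8), (10) satisfies
$$\|x(k)-\boldsymbol x^*\|\le C_\omega r_0\,k^{-\beta}+\sum_{j=1}^k\sigma_{k-j}\|\zeta(j)\|,\qquad k\ge1.\tag{20}$$
Moreover,
$$\frac1{C_\omega}\limsup_{k\to\infty}\|\zeta(k)\|\le\limsup_{k\to\infty}\|x(k)-\boldsymbol x^*\|\le\frac C\omega\limsup_{k\to\infty}\|\zeta(k)\|.\tag{21}$$

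*Proof.* Let $\mathcal E=E\big[J+(D^\beta+\rho)^{-1}P\big]$. Since $S=(D^\beta+\rho)^{-1}D^\beta$, one has $\mathcal ME\eta=\mathcal E\zeta$. By (12), Theorem 3.1 and Lemma 2.1,
$$\mathcal T(X)=\mathcal E\zeta+W_0,\qquad\|W_0(k)\|\le C_\omega r_0k^{-\beta}.\tag{22}$$
Both $\mathcal E$ and $\mathcal E^{-1}=E^{-1}[J+(D^\beta+\rho)P]$ lie in $\mathcal A_\beta$, and $\|\mathcal E\|_1\le2(1+1/\rho)/\omega$.

The map $\mathcal T$ does not involve $\omega$. Lemmas 3.3 and 2.2 therefore give (4) with a kernel $c\in\mathcal A_\beta$ independent of $\omega$. Insert (22) into (4), and let $\sigma$ be the convolution of $c$ with $(\|\mathcal E_j\|)_{j\ge0}$. Lemma 2.1(i) gives (20) and the upper bound in (21).

For the lower bound, we may assume that $X$ is bounded. Write
$$\zeta=\mathcal E^{-1}\big[\mathcal T(X)-W_0\big].$$
By (13) and Lemma 2.1(i), $\limsup\|\mathcal T(X)(k)\|\le C\limsup\|X(k)\|$. Since $W_0(k)\to0$ and $\mathcal E^{-1}$ is summable, the lower bound follows. □

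**Theorem 3.5.** Under the hypotheses of Theorem 3.4, the following hold.

(i) All $x_i(k)$ converge to $x^*$ if and only if $\zeta(k)\to0$.

(ii) If $q$ is bounded, all $x_i(k)$ converge to $x^*$ if and only if $q(k)-q(k-1)\to0$.

(iii) If $q$ is constant, then
$$\frac{\|V(0)\|}{\rho\bar L\,\Gamma(1-\beta)}\le\limsup_{k\to\infty}k^\beta\|x(k)-\boldsymbol x^*\|\le C_\omega r_0.\tag{23}$$

*Proof.* Part (i) is immediate from (21).

For (ii), write $D^\alpha=I-p$ as in Lemma 2.1. Then
$$\eta(k)=\sum_{j\ge1}p_j\big[q(k)-q(\max\{k-j,0\})\big].$$
If the increments of $q$ tend to zero, dominated convergence gives $\eta\to0$, and hence $\zeta\to0$.

Conversely, suppose $\zeta\to0$. Then $D^\beta\eta=D^\beta J\zeta+P\zeta\to0$. Applying the summable kernel $D^{1-\alpha}D^{1-\beta}$ shows that the second differences of $q$ tend to zero. For each fixed $j\ge1$, it follows that
$$q(k+j)-q(k)=j[q(k)-q(k-1)]+o(1).$$
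Thus $\limsup\|q(k)-q(k-1)\|\le2\sup_k\|q(k)\|/j$. Letting $j\to\infty$ proves (ii).

In (iii), $\zeta=0$, so the upper bound follows from (20). Since $X\to0$ and $\tilde q\to0$, the second equation of (11) gives $V\to0$. The first then gives $\rho D^{-\beta}LX\to-V(0)$.

Take any $\Lambda>\limsup k^\beta\|X(k)\|$. By (2), $\|X(k)\|\le\Lambda\Gamma(1-\beta)\delta_\beta(k)$ for large $k$. The kernel of $D^{-\beta}$ is nonnegative and tends to zero, and $D^{-\beta}\delta_\beta=1$. Therefore $\|V(0)\|\le\rho\bar L\Lambda\Gamma(1-\beta)$, which proves (23). □

With the usual initialization $v(0)=0$, the lower bound in (23) is positive unless $x^*$ minimizes every local cost. The exponent in (20) is therefore optimal. The restrictions on the orders are optimal as well.

**Theorem 3.6.** Fix $0<\beta\le\alpha<1$ and $\rho,\omega>0$. In each of the following cases there are $h>0$ and a trajectory of (6), (8), (10), with $q=0$ and $f_i(x)=\frac h2\|x\|^2$, for which $\limsup_k\|X(k)\|^{1/k}>1$.

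(i) The graph is fixed with Laplacian $\varepsilon L_0$. Here $L_0$ is a normal Laplacian of a strongly connected balanced digraph, $\alpha+\beta>2-2\vartheta(L_0)/\pi$, and $\varepsilon>0$ is small enough. This includes the directed ring when $\alpha+\beta>1+2/N$.

(ii) $\alpha+\beta>1$, the graph is the directed ring with unit weights, and $N$ is large enough.

(iii) $\alpha+\beta>1$, and any given connected undirected graph is switched on at every $B$th step, with no links in between, where $B$ is large enough.

The proof is given in Section 4. Taking $\beta=\alpha$ in Theorems 3.4–3.6 and using Lemma 2.4 gives the following.

**Corollary 3.7.** Fix $N\ge2$ and $\rho,\omega>0$. Consider the algorithm of [21] with constant disturbances, and with arbitrary costs satisfying Assumption 2 and initial values satisfying $\sum_iv_i(0)=0$.

(i) It always converges to $x^*$ on fixed graphs satisfying Assumption 1 if and only if $\alpha\le\frac12+\frac1N$.

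(ii) It always converges to $x^*$ on graph sequences satisfying Assumption 1 if and only if $\alpha\le\frac12$.

**Remark 3.8.** The setting of [21, Theorem 3.4] satisfies Assumptions 1–3 for every $\alpha\in(0,1)$. Its disturbance assumption implies $\|\eta_i(k)\|\le M$, and hence $\|\zeta(k)\|\le3\sqrt NM$. Estimate (20) then gives
$$\|x_i(k)-x^*\|\le\frac{CM}\omega+C_\omega r_0\,\mathcal F_{\alpha,1}(-1,k,0).$$
Compared with (1), the decay exponent is doubled, and the bound on the residual is inversely proportional to the observer gain.

Theorem 3.5 also covers growing disturbances. Let $q(0)=0$ and $q=(D^{-\gamma}1)d$, where $\gamma>0$ and $d$ is a constant vector, so that $q$ grows like $k^\gamma$. This disturbance is rejected exactly whenever $\gamma<\alpha$. If $\sum_id_i=0$, the condition $\gamma<\alpha+\beta$ is enough.

**Remark 3.9.** The order $\alpha$ belongs to the plant, but $\beta$ is a design choice. The choice $\beta=\min\{\alpha,1-\alpha\}$ satisfies Assumption 3(a) for every $\alpha$ and uses no information about the network or the costs. The price is algebraic convergence, whereas suitably tuned integer-order algorithms converge exponentially in the absence of disturbances [10].

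## 4. EXAMPLE STUDY

The two examples of this section are solved analytically and together prove Theorem 3.6. It suffices to take $n=1$. Let $f_i(x)=hx^2/2$, $q=0$, $v(0)=\hat q(0)=0$ and $\hat x(0)=x(0)$. Then $x^*=0$, $V(0)=0$ and $\tilde q=0$.

Suppose $L(k)\xi=\lambda(k)\xi$ for all $k$, and let $x(0)=\xi\ne0$. By (11), $x(k)=y(k)\xi$, where
$$(D^\alpha+\rho h)y+\rho(I+\rho D^{-\beta})(\lambda y)=\delta_\alpha.\tag{24}$$
Complex $\xi$ is allowed, since the real and imaginary parts of a solution are solutions. We show that the generating function of $y$ has radius of convergence less than $1$.

**Example 4.1.** Let the graph be fixed, and put $s=1-z$. By (24),
$$\sum_{k\ge1}y(k)z^{k-1}=\frac{s^{\alpha-1}}{\Delta(s)},\qquad\Delta(s)=s^\alpha+\rho h+\rho\lambda(1+\rho s^{-\beta}).$$
The numerator has no zero in $|z|<1$, so it suffices to find a zero of $\Delta$ with $|1-s|<1$.

Suppose that $h=\varepsilon\to0$ and $\lambda/\varepsilon\to\lambda_0\ne0$, where
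$$|\arg\lambda_0|>\pi-(\alpha+\beta)\pi/2.\tag{25}$$
Substitute $s=\varepsilon^{1/(\alpha+\beta)}t$. Locally uniformly on $\operatorname{Re}t>0$,
$$\varepsilon^{-1}s^\beta\Delta(s)=t^{\alpha+\beta}+\rho^2\frac\lambda\varepsilon+\rho\Big(1+\frac\lambda\varepsilon\Big)\varepsilon^{\beta/(\alpha+\beta)}t^\beta\;\longrightarrow\;t^{\alpha+\beta}+\rho^2\lambda_0.$$
By (25), the limit has a zero $t_0$ with $\operatorname{Re}t_0>0$. Hurwitz's theorem provides zeros $t_\varepsilon\to t_0$ of the functions on the left. For small $\varepsilon$, the corresponding $s$ satisfies
$$|1-s|^2=1-2\operatorname{Re}s+|s|^2<1.$$

In case (i), normality gives an eigenvalue $\lambda_0\ne0$ of $L_0$ with $|\arg\lambda_0|=\vartheta(L_0)$. Then $\lambda=\varepsilon\lambda_0$, and (25) is the hypothesis.

In case (ii), take $\lambda=1-\mathrm e^{2\pi\mathrm i/N}$ and $\varepsilon=|\lambda|$. As $N\to\infty$, one has $\varepsilon\to0$ and $\lambda/\varepsilon\to-\mathrm i$. Condition (25) becomes $\alpha+\beta>1$.

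**Example 4.2.** Let $\alpha+\beta>1$, and let $\lambda_0>0$ be a Laplacian eigenvalue of the given undirected graph. Switch the graph on at the times $1+jB$, $j\ge0$. Then Assumption 1 holds, and $\lambda(k)$ equals $\lambda_0$ at these times and zero otherwise.

For $h\ge0$, define
$$g^{(h)}=(D^\alpha+\rho h)^{-1}(I+\rho D^{-\beta}),\qquad y^{(h)}=(D^\alpha+\rho h)^{-1}\delta_\alpha.$$
Equation (24) becomes $y+\rho g^{(h)}(\lambda y)=y^{(h)}$. Sampling it at the active times gives
$$G_h(z)\sum_{j\ge0}y(1+jB)z^j=H_h(z),\tag{26}$$
where
$$G_h(z)=1+\rho\lambda_0\sum_{j\ge0}g^{(h)}_{jB}z^j,\qquad H_h(z)=\sum_{j\ge0}y^{(h)}(1+jB)z^j.$$

For $h=0$, one has $H_0(z)=1/(1-z)$ and $g^{(0)}=D^{-\alpha}+\rho D^{-\alpha-\beta}$. Hence $g^{(0)}_j\sim\rho j^{\alpha+\beta-1}/\Gamma(\alpha+\beta)$. By dominated convergence, as $B\to\infty$,
$$B^{1-\alpha-\beta}G_0(z)\longrightarrow\frac{\rho^2\lambda_0}{\Gamma(\alpha+\beta)}\sum_{j\ge1}j^{\alpha+\beta-1}z^j$$
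locally uniformly in $|z|<1$. The limit vanishes at $0$ and is not identically zero. By Hurwitz's theorem, $G_0$ has a zero in $|z|<1/2$ for all large $B$. Fix such a $B$.

Formula (3) also holds coefficientwise for $c=0$. It shows that the nonnegative sequences $g^{(h)}$ and $y^{(h)}$ increase to $g^{(0)}$ and $y^{(0)}$ as $h\downarrow0$. Therefore $G_h\to G_0$ and $H_h\to H_0$ locally uniformly in $|z|<1$.

Since $G_0(0)>0$, Hurwitz's theorem applies again. For small $h>0$, the function $G_h$ has a zero in $|z|<1/2$, while $H_h$ has none. By (26), the series $\sum_jy(1+jB)z^j$ has radius of convergence less than $1$. This proves case (iii) and completes the proof of Theorem 3.6. □

## 5. CONCLUSIONS

For smooth convex costs with a strongly convex sum, the nabla fractional ADRC algorithm needs no gain condition on fixed strongly connected balanced digraphs exactly when $\alpha\le1/2+1/N$. On uniformly jointly strongly connected balanced switching digraphs, the exact condition is $\alpha\le1/2$. In these ranges, and on fixed connected undirected graphs, its transient has the optimal order $k^{-\alpha}$, and its ultimate error is determined up to constants by the quantity $\zeta$ in (19). A lower-order integral term extends the conclusions to all $\alpha\in(0,1)$, at the rate $k^{-\beta}$. The following questions remain open here.

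(i) Can the global Lipschitz condition on the gradients be removed?

(ii) What is the exact threshold for an individual digraph whose Laplacian is not normal?

(iii) Do similar thresholds hold for a variant designed for unbalanced switching digraphs?
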